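# A Sharp Trade-off Between Weights and Densities in Maximum Smoothed Likelihood Estimation of Two-Component Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinearly smoothed majorization-minimization (NSMM) estimator of a conditional independence mixture can be built from any smooth, positive, doubly stochastic kernel. We ask how much the choice of kernel can achieve for two components in three or more dimensions. We construct a mixture with positive analytic densities at which no nonrandom sequence of kernels gives both a root-$n$ mixing weight and component densities converging faster than $n^{-3/8}$ in $L^2$. More generally, a density rate $\rho_n$ and a weight rate $\omega_n\ge n^{-1/2}$ must satisfy $\rho_n^4\omega_n\gtrsim n^{-2}$ at this mixture. The reflected Gaussian kernel attains the bound for all weight rates between $n^{-1/2}$ and $n^{-2/5}$. For positive densities of Hölder smoothness $\alpha\in(1,2]$ that differ between components in three coordinates, it follows that a single fit can guarantee both classical rates, $n^{-1/2}$ and $n^{-\alpha/(2\alpha+1)}$, exactly when $\alpha\le 3/2$.

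*AMS Subject Classification:* 62G05; 62G20; 62H30

## 1. Introduction

A standard way to fit a nonparametric multivariate mixture is to alternate between computing posterior probabilities and forming weighted kernel density estimates. Benaglia et al. (2009) proposed a scheme of this kind. Levine et al. (2011) supplied a version with an objective function, using nonlinear smoothing of the type studied by Eggermont (1999); see Chauveau et al. (2015) for a survey. Zhu and Hunter (2016) reformulated the method as the NSMM algorithm, sharpened its descent property, and proved that the objective has a minimizer. Their theory allows general doubly stochastic kernels, which may be asymmetric, vary in width from place to place, or move mass over long distances. This paper asks how far the estimator can be improved by exploiting that freedom.

We consider the simplest identifiable case. The observations $\mathbf X_1,\dots,\mathbf X_n$ are a random sample from
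$$
g(\mathbf x)=\sum_{j=1}^2 e_j(\mathbf x),\qquad e_j(\mathbf x)=\lambda_j\prod_{k=1}^r f_{j,k}(x_k),\qquad \mathbf x\in\Omega=[0,1]^r, \tag{1}
$$
where $r\ge3$ and both the weights $\lambda_j$ and the densities $f_{j,k}$ are unknown. Identifiability of (1) is due to Hall and Zhou (2003), and Allman et al. (2009) extended it to more components.

Large-sample theory for the method is recent. Yu et al. (2019) obtained rates for a related model with known proportions. The closest work to ours is that of Du Roy de Chaumaray et al. (2025), who treat any number of components, use convolution kernels, and optimize over a smoothness class. They prove consistency and give upper bounds on the rates. Their bound on the squared $L^1$ error of the densities contains the terms $(nh)^{-1/2}+h^2$, where $h$ is the bandwidth, so it yields at best $n^{-1/5}$ for the error itself. We know of no earlier lower bound linking the two errors of the estimator.

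It is familiar that a plug-in estimator based on a second-order convolution kernel may need undersmoothing to be root-$n$ consistent. It is also known that a different smoother can remove this need (Newey et al. 1998; Bickel and Ritov 2003). Model (1) offers an example. The block kernel that averages over the cells of a partition is doubly stochastic, and it turns the NSMM estimator into the binned maximum likelihood estimator. Binning leaves the weights correctly specified, and Gassiat et al. (2018) showed that slowly refined bins estimate them efficiently. One might therefore hope for a kernel that treats the weights as well as a histogram does and the densities as well as a Gaussian kernel does.

We show that there is no such kernel. At one fixed mixture, every nonrandom sequence of admissible kernels obeys the same trade-off between the two errors, even if it is designed with knowledge of that mixture. We also prove a matching upper bound. The main tool is an expansion of the estimated weight whose constants do not depend on the kernel.

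## 2. Formulating the Trade-off

### 2.1 Setup and Notation

Write $\lambda=\lambda_1$ and $\mathbf e=(e_1,e_2)$. We assume the following throughout.

(i) We have $0<\lambda<1$, and each $f_{j,k}$ is a strictly positive Lipschitz density on $[0,1]$.

(ii) We have $f_{1,k}\ne f_{2,k}$ for $k=1,2,3$.

A kernel $s$ on $[0,1]^2$ is *admissible* if it meets the conditions of Zhu and Hunter (2016):

(iii) $\int s(u,x)\,du=1$ for all $x$, and $\int s(u,x)\,dx=1$ for all $u$.

(iv) The function $s$ is bounded above and away from zero, and has bounded continuous first partial derivatives on the open square.

The kernel may change with $n$. No uniformity is required of the bounds in (iv).

Let $s(\mathbf u,\mathbf x)=\prod_k s(u_k,x_k)$. On $\Omega$, and likewise on $[0,1]$, define
$$
(Sf)(\mathbf u)=\int s(\mathbf u,\mathbf x)f(\mathbf x)\,d\mathbf x,\qquad (S^*f)(\mathbf x)=\int s(\mathbf u,\mathbf x)f(\mathbf u)\,d\mathbf u,\qquad \mathcal Nf=\exp(S^*\log f).
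$$
By (iii), $S$ and $S^*$ are contractions in $L^2$. We also apply $S$ to measures, such as the empirical distribution $G_n$. The $k$th marginal of a function $F$ on $\Omega$ is $[F]_k$, and $[F]_{k,l}$ is a bivariate marginal. We put $e_{j,k}=[e_j]_k=\lambda_jf_{j,k}$ and $g_k=[g]_k$. A function is *additive* if it has the form $\sum_k\psi_k(x_k)$.

For a pair $\mathbf d=(d_1,d_2)$ of positive product functions, the objective is
$$
l_n(\mathbf d)=-\int\log(\mathcal Nd_1+\mathcal Nd_2)\,dG_n+\int(d_1+d_2). \tag{2}
$$
A pair $\hat{\mathbf e}$ is a fixed point of the NSMM algorithm if, with $\hat w_j=\mathcal N\hat e_j/(\mathcal N\hat e_1+\mathcal N\hat e_2)$,
$$
\hat e_j(\mathbf u)=\hat\lambda_j^{\,1-r}\prod_{k=1}^r\hat e_{j,k}(u_k),\qquad \hat e_{j,k}=[S(\hat w_jG_n)]_k,\qquad \hat\lambda_j=\int\hat w_j\,dG_n. \tag{3}
$$
By an *NSMM estimator* we mean any measurable choice of fixed point that satisfies
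$$
l_n(\hat{\mathbf e})\le l_n(\mathbf e). \tag{4}
$$

Zhu and Hunter (2016, Sections 3.3 and 4) prove that (2) has a minimizer and that every minimizer is a fixed point. Their parameter space imposes a lower bound on the densities. One NSMM step from $\mathbf e$ meets that bound without increasing $l_n$, so their minimizers satisfy (4) and are covered by all our results.

We measure the error of the components by
$$
D_n=\Big(\sum_{j,k}\|\hat e_{j,k}-e_{j,k}\|_2^2\Big)^{1/2}, \tag{5}
$$
with labels chosen to minimize $D_n$, and we write $\hat\lambda=\hat\lambda_1$. Note that $|\hat\lambda-\lambda|\le D_n$. If $\rho_n\to0$, then $D_n=O_P(\rho_n)$ holds exactly when $\hat\lambda$ and all the densities $\hat e_{j,k}/\hat\lambda_j$ converge at rate $\rho_n$.

Unless stated otherwise, $c$ and $C$ denote positive constants that may depend on $g$ but not on $n$ or the kernel.

### 2.2 Main Results

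Our example is
$$
g(\mathbf x)=\lambda\, b(x_1)b(x_2)b(x_3)+1-\lambda,\qquad b(x)=\frac45+\frac15\cdot\frac{1-q^2}{1-2q\cos\pi x+q^2},\qquad q=\frac5{\sqrt{27}}. \tag{6}
$$
The function $b$ is analytic and exceeds $4/5$. Its derivative is negative on $(0,1)$ and vanishes at both endpoints. The series $b(x)=1+\frac25\sum_{i\ge1}q^i\cos(i\pi x)$ shows that $\int b=1$ and $\int b^2=2$. In particular, (6) satisfies (i) and (ii).

**Theorem 2.1.** *There is $\lambda_0>0$ such that the following holds for the mixture (6) with any $r\ge3$ and $0<\lambda<\lambda_0$. Take any nonrandom sequence of admissible kernels and any corresponding NSMM estimators.*

*(a) If $D_n=O_P(\rho_n)$ and $\hat\lambda-\lambda=O_P(\omega_n)$, where $\omega_n\ge n^{-1/2}$, then*
$$
\liminf_{n\to\infty}n^{2/5}\rho_n>0\qquad\text{and}\qquad\liminf_{n\to\infty}n^2\rho_n^4\,\omega_n>0. \tag{7}
$$

*(b) If $D_n=o_P(n^{-3/8})$, then $\sqrt n(\hat\lambda-\lambda)\to-\infty$ in probability.*

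*(c) If $D_n=O_P(n^{-3/8})$, then every subsequential limit law of $\sqrt n(\hat\lambda-\lambda)$ has strictly negative mean.*

*Proof.* See Section 4.3. ∎

The first inequality in (7) is the usual saturation of nonnegative kernels (see Devroye and Györfi 1985 for convolution kernels in $L^1$). The second is the trade-off.

To show that both are sharp, let $p_h$ be the $N(0,h^2)$ density and consider the reflected Gaussian kernel
$$
s_h(u,x)=\sum_{i\in\mathbb Z}\{p_h(u-x-2i)+p_h(u+x-2i)\}=1+2\sum_{i\ge1}\exp\Big(-\frac{\pi^2i^2h^2}{2}\Big)\cos(i\pi u)\cos(i\pi x). \tag{8}
$$
This kernel is admissible. For $1<\alpha\le2$, let $C^\alpha$ be the set of functions on $[0,1]$ whose derivative is Hölder of order $\alpha-1$.

**Theorem 2.2.** *Assume (i) and (ii), with every $f_{j,k}$ in $C^\alpha$ for some $1<\alpha\le2$. Use the kernel (8) with $h\to0$ and $nh^3\to\infty$. Then every NSMM estimator satisfies*
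$$
\hat\lambda-\lambda=O_P(n^{-1/2}+h^2),\qquad D_n=O_P\{h^\gamma+(nh)^{-1/2}\},
$$
*where $\gamma=\min(\alpha,3/2)$. If every $f_{j,k}'$ vanishes at $0$ and $1$, one may take $\gamma=\alpha$.*

*Proof.* See Appendix A.7. ∎

Together, the two theorems give the following corollary.

**Corollary 2.3.** *Consider nonrandom sequences of admissible kernels.*

*(a) Let $\kappa>0$ and $0<\nu\le1/2$. At the mixture of Theorem 2.1, some sequence gives $D_n=O_P(n^{-\kappa})$ and $\hat\lambda-\lambda=O_P(n^{-\nu})$ if and only if*
$$
\kappa\le2/5\qquad\text{and}\qquad4\kappa+\nu\le2.
$$

*(b) Let $1<\alpha\le2$. Some sequence gives $D_n=O_P(n^{-\alpha/(2\alpha+1)})$ and $\hat\lambda-\lambda=O_P(n^{-1/2})$ at every mixture with $C^\alpha$ densities satisfying (i) and (ii) if and only if $\alpha\le3/2$.*

*Proof.* Both necessity statements follow from (7); for (b), note that $\alpha/(2\alpha+1)>3/8$ when $\alpha>3/2$. For sufficiency, apply Theorem 2.2 with $h=n^{-\max(\nu/2,\,1/5)}$ and $\gamma=2$ in (a), and with $h=n^{-1/(2\alpha+1)}$ in (b). ∎

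## 3. An Expansion of the Estimated Weight

In this section, $g$ is any mixture satisfying (i) and (ii), and $s$ is any admissible kernel.

### 3.1 Preliminary Lemmas

It helps to regard smoothing as adding noise. Given $\mathbf X=\mathbf x$, let $\mathbf U$ have density $s(\cdot,\mathbf x)$, and write $E_{\mathbf x}$ and $\operatorname{Var}_{\mathbf x}$ for the conditional mean and variance. Let $E_n$ denote expectation over $(\mathbf X,\mathbf U)$ when $\mathbf X$ is drawn from $G_n$. By (3), for every bounded additive $\Psi$,
$$
E_n\{\hat w_j(\mathbf X)\Psi(\mathbf U)\}=\int\hat e_j\Psi. \tag{9}
$$
Also, $\hat g_k:=\hat e_{1,k}+\hat e_{2,k}=[SG_n]_k$ is an ordinary linear kernel estimate of $g_k$.

Let $\zeta$ be the logistic function, $L=\log(e_1/e_2)$ and $\hat L=\log(\hat e_1/\hat e_2)$. We use three posterior probabilities,
$$
w=\zeta(L)=e_1/g,\qquad\bar w=\zeta(S^*L),\qquad\hat w=\zeta(S^*\hat L)=\hat w_1.
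$$
Put $v=w(1-w)$, and define $\bar v$ and $\hat v$ in the same way. We also write $\bar w_1=\bar w$ and $\bar w_2=1-\bar w$.

The first lemma rests on an identity of the type introduced by Csiszár and Tusnády (1984). The same calculation underlies the sharpened monotonicity of Zhu and Hunter (2016). It controls the posterior probabilities without any lower bound on the estimated densities.

**Lemma 3.1.** *Every NSMM estimator satisfies $\int(\hat w-\bar w)^2\,dG_n\le CD_n^2$.*

*Proof.* See Appendix A.1. ∎

The next lemma is a quantitative form of the identifiability result of Hall and Zhou (2003).

**Lemma 3.2.** *If $g'=e_1'+e_2'$ is a density of the form (1) with positive weights and $\|g'-g\|_2\le c$, then, after relabeling, $\sum_{j,k}\|e'_{j,k}-e_{j,k}\|_2\le C\|g'-g\|_2$. Moreover, all additive $\Psi_1,\Psi_2\in L^2(\Omega)$ satisfy*
$$
\|\Psi_1\|_2+\|\Psi_2\|_2\le C\|e_1\Psi_1+e_2\Psi_2\|_2. \tag{10}
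$$

*Proof.* See Appendix A.2. ∎

We call $(\Psi_1,\Psi_2)$ an *influence pair* if both functions are additive and Lipschitz, and $\varphi=w\Psi_1+(1-w)\Psi_2$ satisfies
$$
[\varphi e_1]_k=e_{1,k},\qquad[\varphi e_2]_k=0,\qquad1\le k\le r. \tag{11}
$$
These are the equations for the efficient influence function $\varphi-\lambda$ of the weight; compare Gassiat et al. (2018).

**Lemma 3.3.** *An influence pair exists.*

*Proof.* See Appendix A.3. ∎

### 3.2 The Bias Term

Fix an influence pair, and let $\xi=\Psi_1-\Psi_2$. Define
$$
\beta(\mathbf x)=E_{\mathbf x}\big[\{w(\mathbf U)-\bar w(\mathbf x)\}\,\xi(\mathbf U)\big],\qquad\mu=\int g\beta.
$$
The function $\beta$ is of second order in the noise. Indeed, for bounded random variables $Y,Y'$ and a twice differentiable $F$, Taylor's theorem gives
$$
\big|E[\{F(Y)-F(EY)\}Y']\big|\le\tfrac12\|F''\|_\infty\|Y'\|_\infty\operatorname{Var}Y+\|F'\|_\infty(\operatorname{Var}Y\operatorname{Var}Y')^{1/2}. \tag{12}
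$$

The stochastic term of the expansion is
$$
Z_n=\sqrt n\Big\{\int(S^*\varphi-\beta)\,dG_n-\int(S^*\varphi-\beta)g\Big\},
$$
which satisfies $EZ_n=0$ and $EZ_n^2\le C$. The remainder involves
$$
\delta=\max_{j,k}\|Sf_{j,k}-f_{j,k}\|_2,\qquad R_n=\sum_k\big\|[(SG_n-g)v\xi]_k\big\|_2,
$$
$$
W_n=\int\{\operatorname{Var}_{\mathbf x}L(\mathbf U)+\operatorname{Var}_{\mathbf x}\xi(\mathbf U)\}\,dG_n(\mathbf x).
$$

**Proposition 3.4.** *For every $n$, every admissible kernel and every NSMM estimator, on the event $D_n\le\min(\lambda_1,\lambda_2)/2$ we have*
$$
\big|\hat\lambda-\lambda+\mu-n^{-1/2}Z_n\big|\le C\big\{\delta^2+D_n(D_n+W_n^{1/2}+R_n)\big\}. \tag{13}
$$

*Proof.* See Appendix A.4. ∎

*Remark 1.* For a kernel of width $h$, the bias $\mu$ is $O(h^2)$. If the densities are only as accurate as a histogram, then $D_n$ is at least of order $h$, and (13) allows the remainder to cancel $\mu$. A wide kernel therefore need not bias the weight. It does so when $\mu$ is of exact order $h^2$ and the densities are more accurate than a histogram of that width.

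## 4. The Lower Bound

We now let $g$ be the mixture (6), so that $\delta=\|Sb-b\|_2$. An arbitrary kernel has no bandwidth, and the role of $h^2$ is played by
$$
V=\int_0^1\operatorname{Var}_x b(U)\,dx,
$$
where $U$ has density $s(\cdot,x)$.

### 4.1 What Accurate Densities Require of the Kernel

**Lemma 4.1.** *Suppose that $D_n=O_P(\rho_n)$ along a nonrandom sequence of admissible kernels, where $\rho_n\ge n^{-1/2}$. Then $\delta=O(\rho_n)$, $R_n=O_P(\rho_n)$, and for all large $n$,*
$$
c\,(n\rho_n^2)^{-2}\le V\le C\rho_n. \tag{14}
$$
*The constants here may depend on those implicit in the hypothesis.*

*Proof.* See Appendix A.5. ∎

### 4.2 The Sign of the Bias

For a general mixture, moving mass from $x$ to $u$ may raise the estimated weight for some pairs $(x,u)$ and lower it for others. A well-designed kernel might balance these effects. The mixture (6) is built to rule this out.

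**Lemma 4.2.** *There are absolute constants $\lambda_0,V_0,c_0>0$ with the following property. For $0<\lambda<\lambda_0$, the mixture (6) has an influence pair whose members are Lipschitz functions of $(b(x_1),b(x_2),b(x_3))$. For this pair, every admissible kernel with $V\le V_0$ satisfies $\mu\ge c_0V$.*

*Proof.* See Appendix A.6. ∎

### 4.3 Proof of Theorem 2.1

Apply (14) with $\max(\rho_n,n^{-1/2})$ in place of $\rho_n$. This gives $\max(\rho_n,n^{-1/2})^5\ge cn^{-2}$ for large $n$, which proves the first inequality in (7). In particular, we may assume that $\rho_n\ge n^{-1/2}$.

Suppose next that $\rho_n=O(n^{-3/8})$, possibly only along a subsequence. By (14), $V\to0$ and $V\ge cn^{-1/2}$, so $\rho_n^2=o(V)$. Use the influence pair of Lemma 4.2. Both $L$ and $\xi$ are Lipschitz functions of $(b(x_1),b(x_2),b(x_3))$, so $EW_n\le CV$. By Lemma 4.1, the right side of (13) is $O_P(\rho_n^2+\rho_nV^{1/2})=o_P(V)$. Lemma 4.2 and (14) now give
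$$
\hat\lambda-\lambda=n^{-1/2}Z_n-\{1+o_P(1)\}\mu,\qquad\mu\ge c\,(n\rho_n^2)^{-2}. \tag{15}
$$

If $n^2\rho_n^4\omega_n\to0$ along a subsequence, then $\rho_n=o(n^{-3/8})$ there, so (15) applies and $\mu/\omega_n\to\infty$. This contradicts $\hat\lambda-\lambda=O_P(\omega_n)$ and proves (a).

For (b), choose $\rho_n=o(n^{-3/8})$ such that $D_n=O_P(\rho_n)$. Then $\sqrt n\mu\to\infty$ in (15).

For (c), (15) gives $\sqrt n\mu\ge c$. If $\sqrt n(\hat\lambda-\lambda)$ converges in law along a subsequence, then $\sqrt n\mu$ is bounded there. It therefore has a limit $\mu_*>0$ along a further subsequence. Since $Z_n$ is centered and bounded in $L^2$, the limit law has mean $-\mu_*$. ∎

## 5. Discussion

At the mixture (6), the whole class of kernels allowed by Zhu and Hunter (2016) achieves no better pair of rates than the reflected Gaussian kernel, for weight rates no faster than $n^{-1/2}$. The best density rate, $n^{-2/5}$, forces the weight to converge at that same rate. A root-$n$ weight limits the densities to $n^{-3/8}$, and a centered limit law for the weight excludes even that rate.

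The obstruction comes from asking one fit to deliver both answers. By Theorem 2.2, two fits attain both rates at (6): one with $h=n^{-1/4}$ for the weight, and one with $h=n^{-1/5}$ for the densities. A bandwidth tuned for the densities should therefore not be relied on for inference about the weights.

Our results concern two components, $L^2$ loss, and a nonrandom kernel shared by both components and all coordinates. The lower bound is proved at the mixtures (6), and we do not claim it at every mixture. Extending it to more components, or to kernels selected from the sample, remains open.

## Appendix A. Mathematical Proofs

### A.1 Proof of Lemma 3.1

For either $j$, we have $\mathcal N\hat e_1+\mathcal N\hat e_2=\mathcal N\hat e_j/\hat w_j$ and $\mathcal Ne_1+\mathcal Ne_2=\mathcal Ne_j/\bar w_j$. Both $\hat{\mathbf e}$ and $\mathbf e$ have total mass one, and $\log(\hat e_j/e_j)$ is bounded and additive. Averaging over $j$ with weights $\hat w_j$ and using (9) gives
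$$
l_n(\mathbf e)-l_n(\hat{\mathbf e})=\sum_j\int\hat e_j\log\frac{\hat e_j}{e_j}-\int\sum_j\hat w_j\log\frac{\hat w_j}{\bar w_j}\,dG_n.
$$
The left side is nonnegative by (4). By Pinsker's inequality, the last integral is at least $2\int(\hat w-\bar w)^2dG_n$. The first sum equals
$$
\sum_{j,k}\int\hat e_{j,k}\log\frac{\hat e_{j,k}}{e_{j,k}}-(r-1)\sum_j\hat\lambda_j\log\frac{\hat\lambda_j}{\lambda_j}.
$$
The subtracted term is nonnegative. Since $\log y\le y-1$, the expression is at most $\sum_{j,k}\int(\hat e_{j,k}-e_{j,k})^2/e_{j,k}\le CD_n^2$. ∎

### A.2 Proof of Lemma 3.2

Let $a_k=\sqrt{\lambda_1\lambda_2}\,(f_{1,k}-f_{2,k})$ and $\vartheta=(1-2\lambda)/\sqrt{\lambda_1\lambda_2}$. The map $\lambda\mapsto\vartheta$ is a diffeomorphism of $(0,1)$ onto $\mathbb R$, and
$$
f_{1,k}=g_k+\sqrt{\lambda_2/\lambda_1}\,a_k,\qquad f_{2,k}=g_k-\sqrt{\lambda_1/\lambda_2}\,a_k. \tag{A1}
$$
Hence $[g]_{k,l}=g_k\otimes g_l+a_k\otimes a_l$, and the marginal of the first three coordinates is
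$$
g_1\otimes g_2\otimes g_3+g_1\otimes a_2\otimes a_3+a_1\otimes g_2\otimes a_3+a_1\otimes a_2\otimes g_3+\vartheta\,a_1\otimes a_2\otimes a_3.
$$

Let $\epsilon=\|g'-g\|_2$ be small, and use primes for the quantities belonging to $g'$. Marginalization contracts $L^2$. Thus $g_k$, $a_k\otimes a_l$ and $\vartheta\,a_1\otimes a_2\otimes a_3$ each differ from their primed versions by $O(\epsilon)$.

By (ii), $a_1,a_2,a_3$ are nonzero. The identity
$$
\|a_1\|_2^2=\|a_1\otimes a_2\|_2\,\|a_1\otimes a_3\|_2\,/\,\|a_2\otimes a_3\|_2
$$
gives $\|a_1'\|_2=\|a_1\|_2+O(\epsilon)$. Integrating $a_1'\otimes a_2'$ against $a_2$ gives $\langle a_2',a_2\rangle a_1'=\|a_2\|_2^2a_1+O(\epsilon)$. Together these show that $a_1'=\pm a_1+O(\epsilon)$, and relabeling makes the sign positive.

Integrating $a_1'\otimes a_k'$ against $a_1$ then gives $a_k'=a_k+O(\epsilon)$ for every $k>1$. It follows that $\vartheta'=\vartheta+O(\epsilon)$ and $\lambda'=\lambda+O(\epsilon)$. Now (A1) proves the first assertion.

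For (10), it suffices by approximation to treat bounded $\Psi_j$. We may also assume that $\int\sum_je_j\Psi_j=0$. Otherwise we subtract this constant, whose size is at most $\|\sum_je_j\Psi_j\|_2$, from both functions.

Apply the first assertion to the components $e_j\exp(t\Psi_j)$, divided by their total mass $1+O(t^2)$. No relabeling occurs for small $t$. Letting $t\to0$ gives
$$
\sum_{j,k}\|[e_j\Psi_j]_k\|_2\le C\|e_1\Psi_1+e_2\Psi_2\|_2.
$$
Since $e_j$ is a product and $\Psi_j$ is additive,
$$
\Psi_j=\sum_k\frac{[e_j\Psi_j]_k}{e_{j,k}}-\frac{r-1}{\lambda_j}\int e_j\Psi_j,
$$
and (10) follows. ∎

### A.3 Proof of Lemma 3.3

By (10), the functions $e_1\Psi_1'+e_2\Psi_2'$ with additive $\Psi_j'\in L^2$ form a closed subspace of $L^2(d\mathbf x/g)$. On this subspace, $\int e_1\Psi_1'$ is a bounded linear functional. Write its Riesz representer as $g\varphi=e_1\Psi_1+e_2\Psi_2$. Then (11) holds almost everywhere.

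With $\Psi_j=\sum_k\psi_{j,k}(x_k)$, Equation (11) reads
$$
\sum_{i=1}^2\Big[\frac{e_je_i}{g}\Big]_k\psi_{i,k}=1\{j=1\}\,e_{1,k}-\sum_{i=1}^2\sum_{l\ne k}\Big[\frac{e_je_i}{g}\,\psi_{i,l}\Big]_k,\qquad j=1,2.
$$
The right side and the $2\times2$ coefficient matrix are Lipschitz in $x_k$. The matrix is positive definite at every $x_k$, because by (ii) $e_1$ and $e_2$ are not proportional as functions of the other coordinates. Its inverse is therefore Lipschitz, and each $\psi_{i,k}$ has a Lipschitz version. ∎

### A.4 Proof of Proposition 3.4

*Step 1: an exact identity.* Put $t_{j,k}=\hat e_{j,k}/e_{j,k}-1$ and $t_{j,0}=\hat\lambda_j/\lambda_j-1$, and let
$$
\eta_j(\mathbf u)=\sum_{k=1}^rt_{j,k}(u_k)-(r-1)t_{j,0},\qquad\eta=\eta_1-\eta_2.
$$
Direct integration shows that $\hat e_j$ and $e_j(1+\eta_j)$ have the same univariate marginals. By (11), $\sum_j\int e_j(1+\eta_j)\varphi=\int e_1(1+\eta_1)=\hat\lambda$. Also, $e_1(\Psi_1-\varphi)=gv\xi=-e_2(\Psi_2-\varphi)$. Hence
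$$
\sum_j\int\hat e_j\Psi_j=\sum_j\int e_j(1+\eta_j)\Psi_j=\hat\lambda+\int gv\xi\eta.
$$
By (9), the left side equals $E_n\{\Psi_2(\mathbf U)+\hat w(\mathbf X)\xi(\mathbf U)\}$. Substituting $\Psi_2=\varphi-w\xi$ yields
$$
\hat\lambda=\int(S^*\varphi-\beta)\,dG_n+\Big\{\int(\hat w-\bar w)\,S^*\xi\,dG_n-\int gv\xi\eta\Big\}. \tag{A2}
$$

*Step 2: the mean of the first term.* Let $d_{j,k}=Sf_{j,k}-f_{j,k}$, and expand
$$
\int gS^*\varphi=\sum_j\lambda_j\int\varphi\prod_k(f_{j,k}+d_{j,k}).
$$
By (11), the terms with no factor $d_{j,k}$ sum to $\lambda$. Those with exactly one such factor vanish, by (11) and $\int d_{j,k}=0$. The rest are $O(\delta^2)$. The first term of (A2) is therefore $\lambda-\mu+n^{-1/2}Z_n+O(\delta^2)$.

*Step 3: truncation.* Let $\tilde\eta$ be $\eta$ with each $t_{j,k}$, $k\ge1$, replaced by $\tilde t_{j,k}=\min(t_{j,k},1)\in[-1,1]$. We claim that
$$
\|\eta-\tilde\eta\|_1+E_n\tilde\eta(\mathbf U)^2+E_n\big\{\hat v(\mathbf X)\,|\hat L-L-\tilde\eta|(\mathbf U)\big\}\le CD_n^2. \tag{A3}
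$$
The first term is bounded using $(t-1)_+\le t^2$. For the second, $U_k$ has density $\hat g_k$ under $E_n$, and
$$
\int\hat g_k\tilde t_{j,k}^{\,2}\le C\|t_{j,k}\|_2^2+\|\hat g_k-g_k\|_2\,\|t_{j,k}\|_2\le CD_n^2.
$$

For the third, note that $\log(\hat e_j/e_j)=\sum_k\log(1+t_{j,k})-(r-1)\log(1+t_{j,0})$. We have $\hat v\le\hat w_j$, and
$$
(1+t)\,|\log(1+t)-\min(t,1)|\le Ct^2\qquad\text{for all }t>-1.
$$
By (9), the contribution of the pair $(j,k)$ is at most
$$
\int\hat e_{j,k}\,|\log(1+t_{j,k})-\tilde t_{j,k}|\le C\int e_{j,k}t_{j,k}^2\le CD_n^2.
$$
Since $|t_{j,0}|\le D_n/\lambda_j\le1/2$, the constants $t_{j,0}$ also contribute $O(D_n^2)$. This proves (A3).

*Step 4: the term in braces.* For $y_0$ in a compact subset of $(0,1)$ and all $y\in(0,1)$,
$$
|y-y_0-y(1-y)(\operatorname{logit}y-\operatorname{logit}y_0)|\le C(y-y_0)^2.
$$
This follows from Taylor's theorem for $y$ near $y_0$, and from boundedness of the left side elsewhere. It applies with $y_0=\bar w$ because $L$ is bounded. Lemma 3.1 and (A3) then give
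$$
\begin{aligned}
\int(\hat w-\bar w)S^*\xi\,dG_n&=\int\hat v\,(S^*\xi)\,S^*(\hat L-L)\,dG_n+O(D_n^2)\\
&=E_n\{(\hat v\,S^*\xi)(\mathbf X)\,\tilde\eta(\mathbf U)\}+O(D_n^2).
\end{aligned}
$$

Next, $|\hat v(\mathbf X)-v(\mathbf U)|\le|\hat w-\bar w|(\mathbf X)+|S^*L(\mathbf X)-L(\mathbf U)|$, so
$$
E_n\{(\hat v\,S^*\xi)(\mathbf X)-(v\xi)(\mathbf U)\}^2\le C(D_n^2+W_n).
$$
By the Cauchy–Schwarz inequality and (A3),
$$
\int(\hat w-\bar w)S^*\xi\,dG_n=\int(SG_n)\,v\xi\tilde\eta+O\{D_n(D_n+W_n^{1/2})\}.
$$
The function $\tilde\eta$ is a sum of univariate functions with $L^2$ norms $O(D_n)$, so replacing $SG_n$ by $g$ costs $O(D_nR_n)$. Replacing $\tilde\eta$ by $\eta$ then costs $O(D_n^2)$, by (A3). This bounds the term in braces in (A2) and proves (13). ∎

### A.5 Proof of Lemma 4.1

Let $K(x)=\int s(u,x)^2du$ and $t=n^2\rho_n^2\ge n$. Fix $k$, and write $K_i=K(X_{i,k})$.

*Step 1: the size of $K$.* Take an independent copy $\mathbf X_1',\dots,\mathbf X_n'$ of the sample, and let $Y_i=s(\cdot,X_{i,k})-s(\cdot,X'_{i,k})$. Since $\|\hat g_k-g_k\|_2\le2D_n$, we have $\|\sum_iY_i\|_2^2=O_P(t)$. By symmetry, the same holds for $\|\sum_i\varepsilon_iY_i\|_2^2$, where the $\varepsilon_i$ are independent random signs.

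Given the $Y_i$, this last variable has mean $\Sigma=\sum_i\|Y_i\|_2^2$ and second moment at most $3\Sigma^2$. By the Paley–Zygmund inequality, it is at least $\Sigma/2$ with conditional probability at least $1/12$. Thus $\Sigma=O_P(t)$.

Now $K_i\le\|Y_i\|_2^2+2\langle s(\cdot,X_{i,k}),s(\cdot,X'_{i,k})\rangle$. The inner product is nonnegative and has mean $\|Sg_k\|_2^2\le C$. Therefore
$$
\sum_iK_i=O_P(t). \tag{A4}
$$
It follows that $\{E\exp(-K_1/t)\}^n\ge c$ for large $n$, and so $E\{1-\exp(-K_1/t)\}\le C/n$. Since $1-\exp(-y)\ge\min(y,1)/2$ and $g_k$ is bounded below,
$$
\int_0^1\min(K,t)\,dx\le K_0,\qquad\text{where }K_0=Cn\rho_n^2. \tag{A5}
$$
In particular, the set $\{K>t\}$ has measure $O(1/n)$.

*Step 2: the bounds on $\delta$ and $R_n$.* Let $\chi$ be a fixed bounded function on $\Omega$. Then $[\chi SG_n]_k=n^{-1}\sum_iA_i$, where the $A_i$ are independent with mean $[\chi Sg]_k$ and satisfy $|A_i|\le Cs(\cdot,X_{i,k})$. Split each $A_i$ according to whether $K_i\le t$.

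- The centered average of the $A_i1\{K_i\le t\}$ has expected squared norm at most $CK_0/n=O(\rho_n^2)$.
- The average of the $A_i1\{K_i>t\}$ has norm at most $Cn^{-1}t^{-1/2}\sum_iK_i$, which is $O_P(\rho_n)$ by (A4).
- The mean of $A_11\{K_1>t\}$ has norm at most $C\|S1_{\{K>t\}}\|_2=O(n^{-1/2})$.

Hence $\|[\chi(SG_n-Sg)]_k\|_2=O_P(\rho_n)$.

Taking $\chi=1$ and $k=1$ shows that the nonrandom quantity $\lambda\delta=\|Sg_1-g_1\|_2$ is $O(\rho_n)$. Since $\|Sg-g\|_2\le C\delta$, taking $\chi=v\xi$ gives $R_n=O_P(\rho_n)$.

*Step 3: the bounds on $V$.* If $X$ is uniform on $[0,1]$, then so is $U$, by (iii). Thus
$$
V\le E\{b(U)-b(X)\}^2=2\int b\,(b-Sb)\le2\|b\|_2\,\delta=O(\rho_n).
$$

For the lower bound, let $I=[1/16,15/16]$ and $c_1=\min_I|b'|>0$. For large $n$ we have $t>4K_0$, so by (A5) the set $\{K>4K_0\}$ has measure at most $1/4$. Since $\int P_x(U\notin I)\,dx=1/8$, the set where $P_x(U\notin I)>1/2$ also has measure at most $1/4$.

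Take $x$ outside both sets, and let $y=c_1/(128K_0)$. The set $\{u\in I:|b(u)-E_xb(U)|\le y\}$ has length at most $2y/c_1$. By the Cauchy–Schwarz inequality, its $P_x$-probability is at most $(8K_0y/c_1)^{1/2}=1/4$. Hence $\operatorname{Var}_xb(U)\ge y^2/4$. Integrating over these $x$ gives $V\ge y^2/8$, which proves (14). ∎

### A.6 Proof of Lemma 4.2

All constants in this proof are absolute. We may take $r=3$, because a function of the first three coordinates that satisfies (11) for $k\le3$ also satisfies it for $k>3$.

Write $b_k=b(x_k)$ and $B=b_1b_2b_3$. Let $\mathcal L$ be the Banach algebra of functions $F(b_1,b_2,b_3)$, with $F$ Lipschitz on $[\min b,\max b]^3$, under the norm $\|F\|_\infty+\operatorname{Lip}(F)$. Let
$$
\mathcal T=\{B\Phi_1+\Phi_2:\ \Phi_1,\Phi_2\in L^2\text{ additive}\}.
$$

*Step 1: the influence function at $\lambda=0$.* Define
$$
\Phi_1^0=\sum_{k=1}^3\frac3{b_k}-2,\qquad\Phi_2^0=5-4\sum_{k=1}^3b_k,\qquad\varphi_0=B\Phi_1^0+\Phi_2^0.
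$$
Using $\int b=1$ and $\int b^2=2$, we find
$$
\begin{aligned}
\iint\varphi_0\,dx_2\,dx_3&=3(2b_1+1)-2b_1+5-4(b_1+2)=0,\\
\iint\varphi_0\,b_2b_3\,dx_2\,dx_3&=3(4b_1+4)-8b_1+5-4(b_1+4)=1.
\end{aligned}
$$
By symmetry, $\varphi_0$ satisfies the equations (11). These equations involve only inner products with elements of $\mathcal T$.

*Step 2: perturbation in $\lambda$.* Let $\mathcal H=\operatorname{span}(1,b)\subset L^2[0,1]$. Every product of three factors from $\{1,b\}$ has two equal factors, so $\mathcal H^{\otimes3}\subset\mathcal T$. Thus $\mathcal T$ is the orthogonal sum of $\mathcal H^{\otimes3}$ and the three spaces obtained from $\mathcal H^\perp\otimes\operatorname{span}(1\otimes1,\,b\otimes b)$ by permuting coordinates.

Let $\Pi$ be the orthogonal projection of $L^2([0,1]^3)$ onto $\mathcal T$. By this decomposition, $\Pi F$ is a finite sum of terms $a(x_k)$ and $a(x_k)B/b_k$. Each $a$ is an integral of $F$ against a fixed bounded function of the other two coordinates, plus an element of $\mathcal H$ with coefficients $O(\|F\|_\infty)$. Hence $\Pi F=B\,\Pi_1F+\Pi_2F$, where $\Pi_1$ and $\Pi_2$ are bounded linear operators on $\mathcal L$ with additive values.

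Since $\|1-1/g\|_{\mathcal L}=O(\lambda)$, for small $\lambda$ the equation
$$
\tau=\varphi_0+\Pi\{(1-1/g)\tau\}
$$
has a solution in $\mathcal L$, given by a Neumann series. It has the form $\tau=B\Phi_1+\Phi_2$, where $\Phi_j$ is additive and $\|\Phi_j-\Phi_j^0\|_{\mathcal L}=O(\lambda)$.

The function $\varphi=\tau/g$ satisfies $\Pi\varphi=\varphi_0$, and hence (11). Therefore $\Psi_1=\Phi_1/\lambda$ and $\Psi_2=\Phi_2/(1-\lambda)$ form an influence pair, and
$$
\|\lambda\xi-\Phi_1^0\|_{\mathcal L}=O(\lambda).
$$

Let $Y=\log B(\mathbf U)$ and $F_\lambda(y)=\exp(y)/\{1-\lambda+\lambda\exp(y)\}$. Then
$$
\beta(\mathbf x)=E_{\mathbf x}\big[\{F_\lambda(Y)-F_\lambda(E_{\mathbf x}Y)\}\,\lambda\xi(\mathbf U)\big].
$$
On the range of $Y$, the difference $F_\lambda-\exp$ and its first two derivatives are $O(\lambda)$. Also, $g=1+O(\lambda)$, and every $\Phi\in\mathcal L$ satisfies $\operatorname{Var}_{\mathbf x}\Phi(\mathbf U)\le\|\Phi\|_{\mathcal L}^2\sum_k\operatorname{Var}_{x_k}b(U_k)$. Inequality (12) therefore gives
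$$
\mu=\mu_0+O(\lambda V),\qquad\mu_0=\int E_{\mathbf x}\big[\{B(\mathbf U)-\mathcal NB(\mathbf x)\}\,\Phi_1^0(\mathbf U)\big]\,d\mathbf x. \tag{A6}
$$

*Step 3: the sign of $\mu_0$.* Let $X$ be uniform on $[0,1]$, and put $y=\mathcal Nb(X)$ and $z=b(U)$. Define
$$
J=1-Ey,\qquad Q=E(y/z)-1.
$$
In the definition of $\mu_0$, the three pairs $(X_k,U_k)$ are independent copies of $(X,U)$. Since $Ez=1$,
$$
\mu_0=7-9(1+Q)(1-J)^2+2(1-J)^3. \tag{A7}
$$

By the definition of $\mathcal N$, we have $E\{\log(z/y)\mid X\}=0$. Consequently,
$$
J=E\Big\{z-y-y\log\frac zy\Big\}=E\int_y^z\frac{t-y}{t}\,dt,\qquad Q=E\Big\{\frac yz-1+\log\frac zy\Big\}=E\int_y^z\frac{t-y}{t^2}\,dt.
$$
Both integrals are nonnegative, whichever of $y$ and $z$ is larger. Since $y,z\ge4/5$, we obtain $0\le Q\le\frac54J$.

Furthermore, $J\ge E(z-y)^2/(2\max b)\ge V/(2\max b)$. Applying (12) conditionally on $X$, with $F=\exp$ and $Y'=1$, gives $J\le CV$. Expanding (A7), we conclude that
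$$
\mu_0=12J-9Q+O(J^2)\ge\tfrac34J-CJ^2.
$$
With (A6), this gives $\mu\ge V\{3/(8\max b)-C\lambda-CV\}$. The lemma follows on taking $\lambda_0$ and $V_0$ small. ∎

### A.7 Proof of Theorem 2.2

Put $\epsilon_n=h^\gamma+(nh)^{-1/2}$. Since $\gamma>1$ and $nh^3\to\infty$, we have $\epsilon_n=o(h)$.

*Step 1: properties of the kernel.* For the kernel (8), $Sf=S^*f$ is the convolution of $p_h$ with the even, 2-periodic extension of $f$. The corresponding facts about $p_h$ give
$$
s_h\le C/h,\qquad|\partial_us_h|\le Cs_{2h}/h,\qquad E_x(U-x)^2\le h^2.
$$

If $f\in C^\alpha$ has zero derivative at both endpoints, its extension has a Hölder derivative, so $\|Sf-f\|_\infty=O(h^\alpha)$. A general $f\in C^\alpha$ differs from such a function by a quadratic. At distance $d$ from the boundary, the smoothing error of a quadratic is $O\{h^2+h\exp(-d^2/(2h^2))\}$, and this has $L^2$ norm $O(h^{3/2})$. Applying these bounds to $f_{j,k}$ and $\log f_{j,k}$ gives
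$$
\delta+\sum_j\|Se_j-e_j\|_2+\|\bar w-w\|_2=O(h^\gamma). \tag{A8}
$$
Also, $Sg\to g$, $\mathcal Ne_j\to e_j$ and $S(\bar vg)\to vg$ uniformly.

Let $F=S(\chi G_n)-S(\chi g)$, where $\chi$ is nonrandom and $|\chi|\le C$. Then
$$
E\|[F]_k\|_2^2\le\frac C{nh},\qquad E\|[F]_{k,l}\|_2^2\le\frac C{nh^2},\qquad E\|[F]_k\|_\infty\le\frac C{h\sqrt n}. \tag{A9}
$$
The first two are variance bounds using $s_h\le C/h$. The third follows by bounding the cosine series in (8) term by term. The same variance bound and (A8) give $R_n=O_P(\epsilon_n)$.

Apply the last bound in (A9) at bandwidths $h$ and $2h$. With probability tending to one, every $\hat e_{j,k}$ is then bounded by $C$ and has derivative bounded by $C/h$.

*Step 2: the estimated weights stay away from zero.* Let $H$ be the binary entropy function. As in Appendix A.1,
$$
l_n(\hat{\mathbf e})=1-\sum_{j,k}\int\hat e_{j,k}\log\hat e_{j,k}-(r-1)H(\hat\lambda)-\int H(\hat w)\,dG_n.
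$$
Since $\hat e_{j,k}\le\hat g_k$ and $H$ is concave,
$$
l_n(\hat{\mathbf e})\ge1-\sum_k\int\hat g_k\log\hat g_k-rH(\hat\lambda).
$$
On the other hand, $l_n(\mathbf e)=1-\int g\log g+o_P(1)$. By (4) and (A9),
$$
rH(\hat\lambda)\ge\int g\log\frac g{\prod_kg_k}-o_P(1).
$$
The integral is positive, because $[g]_{1,2}\ne g_1\otimes g_2$ by Appendix A.2. So $\hat\lambda\in[c,1-c]$ with probability tending to one.

*Step 3: uniform consistency.* Let $\hat g=\hat e_1+\hat e_2$. The function $y\mapsto\log\{1+\exp(y)\}$ is convex with bounded second derivative, so
$$
\log\sum_j\mathcal N\hat e_j\le S^*\log\hat g,\qquad\log\sum_j\mathcal Ne_j\ge S^*\log g-Ch^2.
$$
Put $M=\log\{(\hat g+g)/(2g)\}$, which is at least $\frac12\log(\hat g/g)$. Then (4) gives $\int S^*M\,dG_n\ge-Ch^2$.

Uniformly bounded functions on $[0,1]$ with Lipschitz constant $C/h$ have supremum-norm $\epsilon$-entropy at most $C/(h\epsilon)$. By Steps 1 and 2, with probability tending to one $S^*M$ lies in a nonrandom, uniformly bounded class with the same entropy bound.

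For a class with a constant envelope $C$, the expected supremum of the empirical process is at most a constant times $\int_0^C(\log N_{[\,]}(\epsilon))^{1/2}d\epsilon$, where $N_{[\,]}$ is the $L^2$ bracketing number (van der Vaart 1998, Corollary 19.35). Here this integral is $O(h^{-1/2})$. Therefore
$$
\int M\,Sg\ge-Ch^2-O_P\{(nh)^{-1/2}\}.
$$

On the same event $\hat g$ is bounded, so $\int Mg\le-c\|\hat g-g\|_2^2$. By (A8), $|\int M(Sg-g)|\le Ch\|\hat g-g\|_2$. Hence
$$
\|\hat g-g\|_2^2=O_P\{h^2+(nh)^{-1/2}\}=o_P(h),
$$
and Lemma 3.2 gives $D_n^2=o_P(h)$. A function $f$ with $|f|\le C$ and Lipschitz constant $C/h$ satisfies $\|f\|_2^2\ge ch\|f\|_\infty^3$. It follows that $\|\hat e_{j,k}-e_{j,k}\|_\infty=o_P(1)$.

*Step 4: the rate for the densities.* The functions $\Delta_j=\log(\hat e_j/e_j)$ are additive and uniformly $o_P(1)$. Put $\Delta=\Delta_1-\Delta_2$ and $T^2=\|\Delta_1\|_2^2+\|\Delta_2\|_2^2$. Each $\Delta_j$ is a sum of $r$ orthogonal univariate functions with norms at most $T$. With probability tending to one, we thus have $D_n\le CT$ and $E_n\Delta_j(\mathbf U)^2\le CT^2$.

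By (4) and Taylor's theorem,
$$
\begin{aligned}
0&\ge\sum_j\int e_j\{\exp(\Delta_j)-1\}-\int\log\sum_j\bar w_j\exp(S^*\Delta_j)\,dG_n\\
&=\sum_j\int\Delta_j\{e_j-S(\bar w_jG_n)\}+\frac12\sum_j\int e_j\Delta_j^2-\frac12\int\bar v\,(S^*\Delta)^2\,dG_n+o_P(1)T^2.
\end{aligned}
$$
The linear term involves only univariate marginals. By (A8) and (A9), it is $T\,O_P(\epsilon_n)$. By Jensen's inequality,
$$
\int\bar v\,(S^*\Delta)^2dG_n\le\int\Delta^2S(\bar vG_n)=\int gv\Delta^2+o_P(1)T^2.
$$
For the last equality, expand $\Delta^2$ and use the third bound in (A9) for the squares and the second for the cross products.

Finally, (10) gives
$$
\sum_j\int e_j\Delta_j^2-\int gv\Delta^2=\int\frac{(e_1\Delta_1+e_2\Delta_2)^2}{g}\ge cT^2.
$$
We obtain $\{c-o_P(1)\}T^2\le T\,O_P(\epsilon_n)$, so $D_n=O_P(\epsilon_n)$.

*Step 5: the rate for the weight.* Since $L$ and $\xi$ are Lipschitz, $W_n\le Ch^2$, and (12) gives $|\mu|\le Ch^2$. Each of $\delta$, $D_n$ and $R_n$ is $O_P(h)$. Proposition 3.4 now yields $\hat\lambda-\lambda=O_P(n^{-1/2}+h^2)$. ∎
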